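\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newtheorem*{informaltheorem}{Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of Efficient Minimax Optimality\\ for Adversarial $m$-Set Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the adversarial bandit problem whose actions are the $K=\binom dm$ subsets of size $m$ of $d$ items. Bacchiocchi, Cesari, and Colomboni proved that regret $O(\sqrt{dT\log(K/\delta)})$ is attainable in polynomial time, with probability at least $1-\delta$, against adaptive adversaries. Their proof needs a difficult covariance inequality for conditional Bernoulli distributions and an approximate KL projection computed by the ellipsoid method. We give a short, self-contained proof that needs neither. Exponential weights only supply the marginals, and the action is drawn from Sampford's distribution, for which the covariance inequality follows in a few lines from the Gauss--Lucas theorem. Every step of the algorithm is an explicit formula, and the constant drops from $160$ to $13$. We also reprove their matching lower bound, with one construction in place of three.
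\end{abstract}

\section{Introduction}

This paper concerns adversarial $m$-set bandits. In each of $T$ rounds, a learner picks $m$ of $d$ items and is told only their total loss. It competes with the best of the $K=\binom dm$ fixed choices, and the losses may react to its past play.

Zimmert and Lattimore~\cite{ZL} obtain regret $O(\sqrt{dT\log(K/\delta)})$ with probability $1-\delta$ by keeping a weight for every action. Bacchiocchi, Cesari, and Colomboni~\cite[Theorem~1 and Proposition~1]{BCC} show that a polynomial-time algorithm achieves the same rate, which answers a question of Maiti et al.~\cite{Maiti}. Two parts of their proof are heavy. One is a covariance inequality imported from~\cite{CC}, where it is proved through expansions in Schur polynomials. The other is the design and error analysis of an approximate projection.

We reprove their result for all $d$, $m$, $T$, and $\delta$, against the same adversaries and in the same model of computation. The simplification comes from changing the algorithm, so we make no new claim about theirs. Table~\ref{tab} compares the two proofs.

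\begin{table}[h]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
 & Bacchiocchi et al.~\cite{BCC} & \textbf{This work}\\
\midrule
Regret bound & $160\sqrt{dT\log(K/\delta)}$ & $13\sqrt{dT\log(K/\delta)}$\\
Operations per round & $\operatorname{poly}(d,m,\log T)$ & $O(d^3m)$\\
Covariance inequality & imported from \cite{CC} & proved here in half a page\\
Control of the marginals & KL projection, ellipsoid method & a convex combination\\
Regret analysis & inexact mirror descent, two tail bounds & one exponential moment\\
\bottomrule
\end{tabular}
\caption{The two proofs of the upper bound.}\label{tab}
\end{table}

The rate is optimal by \cite[Theorem~2]{BCC}. We give a shorter proof of that theorem as well. It is independent of the upper bound, whose complete proof is in Appendices~\ref{app:cov}--\ref{app:impl}.

\section{Setting and problem formulation}

\paragraph{Preliminary definitions.}
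Let $d\ge2$, $1\le m\le d-1$, $T\ge1$, and $\delta\in(0,1)$. Put
\[
\cX:=\{x\in\{0,1\}^d:\one^\top x=m\},\qquad K:=|\cX|,\qquad r:=m/d,\qquad L:=\log(K/\delta).
\]
Subsets of $[d]:=\{1,\dots,d\}$ are identified with their indicator vectors. For a vector $w$, let $w^S:=\prod_{i\in S}w_i$ and $e_k(w):=\sum_{|S|=k}w^S$, with $e_0=1$. The vectors $w_{-i}$ and $w_{-ij}$ omit the indicated coordinates. We write $A\succeq D$ when $A-D$ is positive semidefinite.

\paragraph{Two families of distributions.}
For $\theta\in\R^d$, the \emph{weighted $m$-set distribution}, or conditional Bernoulli distribution, is $q_\theta(x)\propto e^{\theta^\top x}$ on $\cX$. For $\mu\in(0,1)^d$ with $\one^\top\mu=m$, let $w_i:=\mu_i/(1-\mu_i)$. \emph{Sampford's distribution}~\cite{Sampford} gives an $m$-set $S$ the probability
\begin{equation}\label{eq:samp}
\pi_\mu(S):=\frac1Z\sum_{j\in S}\mu_j\,w^{S\setminus\{j\}}=\frac1Z\,w^S\sum_{j\notin S}\mu_j,
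\qquad Z:=\sum_{j=1}^d\mu_j\,e_{m-1}(w_{-j}).
\end{equation}
The two expressions agree because $\mu_j=(1-\mu_j)w_j$ and $\sum_{j\in S}(1-\mu_j)=\sum_{j\notin S}\mu_j$.

\paragraph{Bandit protocol.}
The history before round $t$ determines the learner's distribution on $\cX$ and the adversary's vector $\ell_t\in\R^d$, which must satisfy $|x^\top\ell_t|\le1$ for all $x\in\cX$. Such an adversary is called \emph{adaptive non-anticipating}. We write $\E_t$ for expectation given this history. The learner draws $X_t$ from its distribution and sees $Y_t:=X_t^\top\ell_t$. Its regret is
\[
R_T:=\max_{x\in\cX}\sum_{t=1}^T(Y_t-x^\top\ell_t).
\]
As in \cite{BCC}, real arithmetic, comparisons, $\exp$, $\log$, and uniform draws from $[0,1]$ cost one operation each.

\section{Original contributions}

\subsection{Upper bound}

\begin{informaltheorem}[Informal version of Theorem~\ref{thm:main} and Proposition~\ref{prop:impl}]
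A polynomial-time algorithm with no projection step guarantees $R_T\le13\sqrt{dT\log(K/\delta)}$ with probability at least $1-\delta$.
\end{informaltheorem}

\paragraph{Challenges and techniques.}
To get a high-probability bound, one gives each action a bonus that dominates the variance of its loss estimate. We keep the central idea of \cite{BCC}, which is to use a multiple of $\sum_i(x_i-\mu_i)^2/(\mu_i(1-\mu_i))$, where $\mu$ is the marginal vector of the sampling distribution. This bonus is affine on $\cX$, so exponential weights stay in the family $q_\theta$.

Both heavy steps of \cite{BCC} come from also \emph{sampling} from $q_\theta$. Its covariance is hard to bound from below, and its marginals are controlled only implicitly through $\theta$. But when losses and bonuses are affine, the analysis sees $q_\theta$ only through its marginals. We may therefore sample from any distribution with nearly the same marginals, and Sampford's removes both difficulties. Its parameter \emph{is} its marginal vector, so a convex combination keeps the marginals away from $0$ and $1$. Its off-diagonal covariances are, up to sign and scaling, the entries of the Hessian of $e_{m+1}$, so the covariance inequality reduces to a polynomial having real roots.

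\subsection{Lower bound}

\begin{informaltheorem}[Informal version of Theorem~\ref{thm:lower}]
For small $\delta$ and $T=\Omega(d\log(K/\delta))$, no algorithm improves on this guarantee by more than a constant factor.
\end{informaltheorem}

\paragraph{Challenges and techniques.}
From \cite[Section~3.2]{BCC} we take the shared noise, the discounts that expire when an item is played too often, and the comparison of two nested sets of discounted items. There the two sets differ in one item, and separate constructions handle large $m/d$ and the term $\log(1/\delta)$. We let the sets differ in $\Theta(m)$ random items, and in the reference instance we replace the discounts of these items by their average over the random choice. The KL divergence is then bounded by a sum of hypergeometric variances, and one change of measure gives both $\log K$ and $\log(1/\delta)$. The universal constant we obtain is smaller than the explicit one in \cite{BCC}.

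\section{Related work}

Variance bonuses go back to Exp3.P~\cite{Auer} and were used for linear bandits in \cite{Bartlett,ZL}. Abernethy and Rakhlin~\cite{AR} already work with linear upper bounds on such terms. Combes et al.~\cite{Combes} mix a marginal vector with that of the uniform distribution and then sample from a distribution with the resulting marginals, as we do.

Sampford~\cite{Sampford} computed the first- and second-order inclusion probabilities of $\pi_\mu$; we rederive what we need. Correa et al.~\cite{Correa} found another setting, apportionment, in which $\pi_\mu$ behaves better than $q_\theta$. For $q_\theta$, the matrix inequality of Lemma~\ref{lem:cov} was conjectured by Anari, Haqi, and Ma~\cite{AHM}, who had tried an argument based on the signature of a quadratic form. It was proved by Cesari and Colomboni~\cite{CC}. An earlier version of \cite{BCC} used a form weaker by a factor of two, which was obtained from an effective-resistance theorem in the first version of \cite{CC}. We neither use nor reprove these results. The real-rootedness argument that we apply to $e_{m+1}$ is classical in the theory of hyperbolic and Lorentzian polynomials~\cite{Garding,BH}.

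\section{A projection-free minimax-optimal algorithm for \texorpdfstring{$m$}{m}-set bandits}

\subsection{Affine upper bound on the variance}\label{sec:cov}

Given $\mu$ as in \eqref{eq:samp}, let $\Sigma$ be the covariance matrix of $\pi_\mu$, and define
\begin{equation}\label{eq:A}
v_i:=\mu_i(1-\mu_i),\qquad D:=\operatorname{diag}(v),\qquad A:=\Sigma+\frac{vv^\top}{\one^\top v}.
\end{equation}
The two lemmas below are proved in Appendix~\ref{app:cov}.

\begin{lemma}\label{lem:cov}
The mean of $\pi_\mu$ is $\mu$, and $\Sigma_{ij}=-\mu_i\mu_j\,e_{m-1}(w_{-ij})/Z$ for $i\ne j$. Moreover, $A\succeq D$.
\end{lemma}

In particular, $A$ is invertible. Our bonus is the affine function
\begin{equation}\label{eq:phi}
\phi(x):=\sum_{i=1}^d\left(x_i\,\frac{1-\mu_i}{\mu_i}+(1-x_i)\,\frac{\mu_i}{1-\mu_i}\right),\qquad x\in\R^d.
\end{equation}

\begin{lemma}\label{lem:est}
Let $\mu=(1-\lambda)\nu+\lambda r\one$, where $\nu$ is in the convex hull of $\cX$ and $0<\lambda\le1/2$. Suppose that $|x^\top\ell|\le1$ on $\cX$. Draw $X\sim\pi_\mu$ and set $\widehat g(x):=(\mu-x)^\top A^{-1}(X-\mu)\,X^\top\ell$. Then $\phi(\nu)\le2d$ and, for every $x\in\cX$,
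\[
\E[\widehat g(x)]=(\mu-x)^\top\ell,\qquad
\E[\widehat g(x)^2]\le\phi(x)\le\frac{2d}\lambda,\qquad
|\widehat g(x)|\le\frac{2d}\lambda.
\]
\end{lemma}

\subsection{Algorithm and high-probability regret}\label{sec:regret}

Algorithm~\ref{alg} stores $d$ numbers between rounds, and each of its sampling distributions has $d$ parameters.

\begin{algorithm}[h]
\caption{Exponential weights with Sampford sampling}\label{alg}
\begin{algorithmic}[1]
\State $\eta\gets\min\bigl\{\frac1{8d},\frac13\sqrt{L/(dT)}\bigr\}$, \ $\lambda\gets4\eta d$, \ $\theta_1\gets\mathbf0$
\For{$t=1,\dots,T$}
\State Compute the mean $\nu_t$ of $q_{\theta_t}$, and set $\mu_t\gets(1-\lambda)\nu_t+\lambda r\one$
\State Draw $X_t\sim\pi_{\mu_t}$ and observe $Y_t$
\State $\widehat\ell_t\gets A_t^{-1}(X_t-\mu_t)Y_t$, where $A_t$ is the matrix \eqref{eq:A} for $\mu_t$
\State $\theta_{t+1,i}\gets\theta_{t,i}-\eta\widehat\ell_{t,i}+2\eta^2\dfrac{1-2\mu_{t,i}}{\mu_{t,i}(1-\mu_{t,i})}$ for each $i\in[d]$
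\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For all $1\le m\le d-1$, $T\ge1$, and $\delta\in(0,1)$, and against every adaptive non-anticipating adversary, Algorithm~\ref{alg} satisfies
\[
\Pp\Bigl(R_T\le13\sqrt{dT\log(K/\delta)}\Bigr)\ge1-\delta.
\]
\end{theorem}

\begin{proof}[Proof sketch]
The exponentiated regret against an action is the product of its weight and its exponentiated estimation error, net of the bonus. Lemma~\ref{lem:est} bounds the expected sum of each factor over all actions, and Cauchy--Schwarz gives $\E[e^{\eta R_T/2}]\le Ke^{10\eta^2dT}$. See Appendix~\ref{app:regret}.
\end{proof}

\subsection{Polynomial-time implementation}

\begin{proposition}\label{prop:impl}
Algorithm~\ref{alg} can be run exactly with $O(d^3m)$ operations per round and $O(d^2)$ memory.
\end{proposition}

A round only evaluates elementary symmetric polynomials and solves one linear system; see Appendix~\ref{app:impl}.

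\subsection{Matching high-probability lower bound}

\begin{theorem}\label{thm:lower}
There are universal constants $c,C>0$ with the following property. If $1\le m\le d-1$, $0<\delta\le2^{-20}$, and $T\ge Cd\log(K/\delta)$, then for each randomized algorithm some deterministic adaptive non-anticipating adversary with action losses in $[0,1]$ forces
\[
\Pp\Bigl(R_T\ge c\sqrt{dT\log(K/\delta)}\Bigr)\ge\delta.
\]
\end{theorem}

Since $\log K\le d$, the threshold on $T$ is polynomial in $d$ and $\log(1/\delta)$, as in \cite[Theorem~2]{BCC}. The proof is in Appendix~\ref{app:lower}.

\appendix

\section{Proofs from Section~\ref{sec:cov}}\label{app:cov}

We use the Gauss--Lucas theorem: the roots of the derivative of a nonconstant complex polynomial lie in the convex hull of the roots of the polynomial.

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
\textbf{Moments.}
Let $X\sim\pi_\mu$, fix $i$, and let $f$ be a function on subsets of $[d]\setminus\{i\}$. For sets $S\ni i$, use the second expression in \eqref{eq:samp} and put $R=S\setminus\{i\}$. For sets $S\not\ni i$, use the first and put $R=S\setminus\{j\}$. Since $(1-\mu_i)w_i=\mu_i$, this gives
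\[
\E\bigl[(X_i-\mu_i)f(X\setminus\{i\})\bigr]
=\frac{\mu_i}Z\sum_{j\ne i}\mu_j\sum_{\substack{R\subseteq[d]\setminus\{i,j\}\\|R|=m-1}}w^R\bigl(f(R)-f(R\cup\{j\})\bigr).
\]
Taking $f=1$ shows that $\E[X_i]=\mu_i$, and hence $\Sigma_{ii}=v_i$. If $f$ indicates that a given item $k\ne i$ is present, only the term $j=k$ survives, and $\Sigma_{ik}=-\mu_i\mu_ke_{m-1}(w_{-ik})/Z$.

\medskip\noindent\textbf{Real roots.}
Suppose that $z_1,\dots,z_d$ have positive imaginary parts. The roots of $s\mapsto\prod_i(s+z_i)$ lie in the open lower half-plane. By Gauss--Lucas, so do those of its derivative of order $d-m-1$. The value of that derivative at $0$ is $(d-m-1)!\,e_{m+1}(z)$, so $e_{m+1}(z)\ne0$.

Let $b\in\R^d$. As $w$ is positive, the real polynomial $u\mapsto e_{m+1}(uw+b)$ has no root in the open upper half-plane. It therefore equals $e_{m+1}(w)\prod_{j=1}^{m+1}(u+\rho_j)$ with all $\rho_j$ real. Comparing the coefficients of $u^m$ and $u^{m-1}$ yields
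\[
\sum_ib_i\,e_m(w_{-i})=e_{m+1}(w)\sum_j\rho_j,\qquad
\sum_{i\ne k}b_ib_k\,e_{m-1}(w_{-ik})=e_{m+1}(w)\Bigl[\Bigl(\sum_j\rho_j\Bigr)^2-\sum_j\rho_j^2\Bigr],
\]
where $(i,k)$ runs over ordered pairs. So if the first sum vanishes, the second is nonpositive.

\medskip\noindent\textbf{The inequality.}
Since $\one^\top X$ is constant, $\Sigma\one=0$, and so $A\one=v=D\one$. Thus $a^\top(A-D)a$ does not change when a multiple of $\one$ is added to $a\in\R^d$. All the numbers $\mu_ie_m(w_{-i})$ are positive, so we may assume that $\sum_ia_i\mu_ie_m(w_{-i})=0$. With $b_i:=a_i\mu_i$, the two previous steps give
\[
a^\top(A-D)a\ge a^\top(\Sigma-D)a=-\frac1Z\sum_{i\ne k}b_ib_k\,e_{m-1}(w_{-ik})\ge0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
From $\nu_i\le2\mu_i$ and $1-\nu_i\le2(1-\mu_i)$ we get $\phi(\nu)\le2\phi(\mu)=2d$. For $x\in\cX$, Lemma~\ref{lem:cov} and the bounds $\mu_i\ge\lambda r$ and $1-\mu_i\ge\lambda(1-r)$ give
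\[
(x-\mu)^\top A^{-1}(x-\mu)\le\sum_i\frac{(x_i-\mu_i)^2}{v_i}=\phi(x)\le\frac m{\lambda r}+\frac{d-m}{\lambda(1-r)}=\frac{2d}\lambda.
\]
As $|X^\top\ell|\le1$, Cauchy--Schwarz implies $|\widehat g(x)|\le2d/\lambda$. Also, since $\Sigma\preceq A$,
\[
\E[\widehat g(x)^2]\le(x-\mu)^\top A^{-1}\Sigma A^{-1}(x-\mu)\le(x-\mu)^\top A^{-1}(x-\mu)\le\phi(x).
\]
Finally, $A\one=v$ gives $A^{-1}\Sigma=I-\one v^\top/(\one^\top v)$. Because $(\mu-x)^\top\one=0$, we conclude that $\E[\widehat g(x)]=(\mu-x)^\top A^{-1}\Sigma\ell=(\mu-x)^\top\ell$.
\end{proof}

\section{Proof from Section~\ref{sec:regret}}\label{app:regret}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\eta\le1/16$ and $\lambda\le1/2$. Let $\phi_t$ be the function \eqref{eq:phi} for $\mu_t$, and let $\widehat g_t(x):=(\mu_t-x)^\top\widehat\ell_t$. Lemma~\ref{lem:est} applies conditionally on the past. In particular, $0\le\eta\phi_t\le1/2$ and $\eta|\widehat g_t|\le1/2$ on $\cX$. For $x\in\cX$, define
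\begin{align*}
G_t(x)&:=\eta\widehat g_t(x)+2\eta^2\phi_t(x), & \Phi_t(x)&:=\exp\sum_{s\le t}G_s(x),\\
\xi_t(x)&:=Y_t-x^\top\ell_t-\widehat g_t(x), & \Psi_t(x)&:=\exp\sum_{s\le t}\bigl(\eta\xi_s(x)-2\eta^2\phi_s(x)\bigr).
\end{align*}
Then
\begin{equation}\label{eq:prod}
e^{\eta R_T}=\max_x\Phi_T(x)\Psi_T(x)\le\Bigl(\sum_x\Phi_T(x)\Bigr)\Bigl(\sum_x\Psi_T(x)\Bigr).
\end{equation}
We bound the mean of each factor using $e^u\le1+u+u^2$ for $|u|\le1$.

\medskip\noindent\textbf{The weights.}
The function $G_t$ is affine with gradient $\theta_{t+1}-\theta_t$, so $q_{\theta_t}\propto\Phi_{t-1}$. Since $2\eta^2\phi_t(x)\le1/16$, we have $|G_t(x)|\le1$ and
\[
\E_t[G_t(x)^2]\le2\eta^2\phi_t(x)+2\bigl(2\eta^2\phi_t(x)\bigr)^2\le3\eta^2\phi_t(x).
\]
Hence $\E_t[e^{G_t(x)}]\le1+\eta(\mu_t-x)^\top\ell_t+5\eta^2\phi_t(x)$. The right-hand side is affine in $x$, so averaging it over $x\sim q_{\theta_t}$ replaces $x$ by $\nu_t$. Now $(\mu_t-\nu_t)^\top\ell_t=\lambda(r\one-\nu_t)^\top\ell_t\le2\lambda$, because $r\one$ and $\nu_t$ are averages of actions. Together with $\phi_t(\nu_t)\le2d$, this gives
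\[
\E_t\left[\frac{\sum_x\Phi_t(x)}{\sum_x\Phi_{t-1}(x)}\right]\le1+2\eta\lambda+10\eta^2d=1+18\eta^2d.
\]
Therefore $\E[\sum_x\Phi_T(x)]\le Ke^{18\eta^2dT}$.

\medskip\noindent\textbf{The estimation errors.}
We have $\E_t[\xi_t(x)]=0$ and $\eta|\xi_t(x)|\le2\eta+1/2\le1$. Moreover, $\E_t[\xi_t(x)^2]$ is the conditional variance of $Y_t-\widehat g_t(x)$, so it is at most $2+2\phi_t(x)$. Hence $\E_t[e^{\eta\xi_t(x)}]\le e^{2\eta^2+2\eta^2\phi_t(x)}$, and $\E[\sum_x\Psi_T(x)]\le Ke^{2\eta^2T}$.

\medskip\noindent\textbf{Conclusion.}
By \eqref{eq:prod} and Cauchy--Schwarz, $\E[e^{\eta R_T/2}]\le Ke^{(9d+1)\eta^2T}\le Ke^{10\eta^2dT}$. By Markov's inequality, with probability at least $1-\delta$,
\[
R_T\le\frac{2L}\eta+20\eta dT.
\]
If $\eta=\frac13\sqrt{L/(dT)}$, this bound equals $\frac{38}3\sqrt{dTL}\le13\sqrt{dTL}$. Otherwise $\sqrt T<\frac83\sqrt{dL}$, and then $R_T\le2T<\frac{16}3\sqrt{dTL}$ always holds.
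\end{proof}

\section{Polynomial-time implementation}\label{app:impl}

\begin{proof}[Proof of Proposition~\ref{prop:impl}]
We use a standard dynamic program~\cite{CL}. For a list $z$ of $n\le d$ positive numbers, the recursion
\[
e_k(z_i,\dots,z_n)=e_k(z_{i+1},\dots,z_n)+z_i\,e_{k-1}(z_{i+1},\dots,z_n)
\]
gives all these values for $k\le m$ in $O(dm)$ operations and memory. With $z=\one$ it gives $K$. With $z_i=e^{\theta_{t,i}}$ it gives $\nu_{t,i}=z_ie_{m-1}(z_{-i})/e_m(z)$. By \eqref{eq:samp} and Lemma~\ref{lem:cov}, another $O(d^2)$ runs give $Z$ and $A_t$. Solving for $\widehat\ell_t$ takes $O(d^3)$ operations.

To sample from $\pi_\mu$, follow the first expression in \eqref{eq:samp}. Draw $j$ with probability $\mu_je_{m-1}(w_{-j})/Z$, then add a set $R$ of $m-1$ other items with probability proportional to $w^R$. To draw $R$, scan the list $z=w_{-j}$. When $k\ge1$ items are still needed, accept entry $i$ with its conditional probability $z_ie_{k-1}(z_{i+1},\dots,z_n)/e_k(z_i,\dots,z_n)$. In total, a round takes $O(d^3m)$ operations and $O(d^2)$ reusable memory.
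\end{proof}

\section{Proof of the matching lower bound}\label{app:lower}

We use the chain rule for KL divergence and three other textbook facts. For densities, $\KL(f\|f')\le\int(f-f')^2/f'$. For any event $E$, $\KL(P\|Q)\ge P(E)\log(1/Q(E))-\log2$. By the Azuma--Hoeffding inequality, a sum of $T$ martingale differences in $[-h,h]$ falls below $-h\sqrt{2TL}$ with probability at most $e^{-L}$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The maps $x\mapsto\one-x$ and $\ell\mapsto\frac{\one^\top\ell}{d-m}\one-\ell$ turn the $m$-set game into the $(d-m)$-set game and preserve every action loss. We may thus assume that $m\le d/2$. Fix
\[
B:=2^{105},\qquad d_0:=32B^2,\qquad C:=6400B^2,\qquad c:=1/(192000B^2),
\]
and put
\[
\varepsilon:=\frac1{400B}\sqrt{\frac{dL}T},\qquad N:=\Bigl\lceil\frac{3rT}2\Bigr\rceil,\qquad k:=\Bigl\lceil\frac mB\Bigr\rceil,\qquad
n:=\begin{cases}k,&d<d_0,\\ \max\{m,\lfloor k/(32r)\rfloor\},&d\ge d_0.\end{cases}
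\]
Then $k\le m$ and $k\le n\le d/2$. From $T\ge CdL$ we get $\varepsilon\le1/2$, $\sqrt{2TL}\le T/(80B)$, and $N\le\frac85rT\le\frac45T$.

Suppose that some algorithm has $\Pp(R_T\ge c\sqrt{dTL})<\delta$ against every adversary of the kind in the statement. We derive a contradiction.

\medskip\noindent\textbf{The instances.}
Let $a_{t,i}=1$ if item $i$ was selected fewer than $N$ times before round $t$, and $a_{t,i}=0$ otherwise. The set of \emph{survivors} $S:=\{i:a_{T,i}=1\}$ has size at least $d-mT/N\ge d/3$. For $b\in[0,1]^d$ with $\one^\top b=n$, instance $b$ has losses
\[
\ell_{t,i}:=\frac1m\bigl(\zeta_t-\varepsilon\,\zeta_t(1-\zeta_t)\,b_ia_{t,i}\bigr)\in[0,1/m],
\]
where the $\zeta_t$ are independent and uniform on $[0,1]$. Fixing the $\zeta_t$ gives an adversary as in the statement, so $\Pp(R_T\ge c\sqrt{dTL})\le\delta$ in every instance.

The feedback is $Y_t=(1-u)\zeta_t+u\zeta_t^2$, where $u=\frac\varepsilon m\sum_ib_ia_{t,i}X_{t,i}\in[0,1/2]$. Given the past and $X_t$, it has density $f_u(y)=((1-u)^2+4uy)^{-1/2}$ on $[0,1]$. Since $2/3\le f_u\le2$ and $|\partial_uf_u|=|1-u-2y|f_u^3\le12$,
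\begin{equation}\label{eq:kl}
\KL(f_u\|f_{u'})\le216(u-u')^2\qquad\text{for }u,u'\in[0,1/2].
\end{equation}

\medskip\noindent\textbf{Few discounted items survive.}
We claim that if $b=1$ on a set $F$, then in instance $b$
\begin{equation}\label{eq:few}
\Pp\bigl(|F\cap S|\ge k/8+4(n-|F|)\bigr)\le2\delta.
\end{equation}
Let $\gamma_t(x):=\sum_ib_ia_{t,i}(x_i-X_{t,i})\in[-m,m]$, and note that $\sum_ta_{t,i}X_{t,i}\le N$ for each $i$. On the event in \eqref{eq:few}, some action $x$ has $\sum_t\gamma_t(x)\ge kT/40$:
\begin{itemize}
\item If $n>m$, then $n\le k/(32r)$. Any $x$ containing $\lceil k/8\rceil$ items of $F\cap S$ has $\sum_t\gamma_t(x)\ge kT/8-Nn\ge kT/8-kT/20$.
\item If $n\le m$, take $x\supseteq F$. Each item of $F\cap S$ contributes at least $T-N\ge T/5$, and the other items of $F$ contribute at least $0$. The items outside $F$ together contribute at least $-N(n-|F|)\ge-\frac45T(n-|F|)$.
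\end{itemize}
The regret against $x$ is $\frac\varepsilon m\sum_t\zeta_t(1-\zeta_t)\gamma_t(x)$. Given the past and $X_t$, the variable $\zeta_t(1-\zeta_t)-1/6$ is centered and lies in $[-1/6,1/6]$. Apply Azuma--Hoeffding and a union bound over $\cX$. Outside an event of probability at most $Ke^{-L}=\delta$, the event in \eqref{eq:few} then implies
\[
R_T\ge\frac\varepsilon6\Bigl(\frac{kT}{40m}-\sqrt{2TL}\Bigr)\ge\frac{\varepsilon T}{480B}=c\sqrt{dTL}.
\]
This proves \eqref{eq:few}.

\medskip\noindent\textbf{Two close laws.}
Draw disjoint sets $U,J\subseteq[d]$ of sizes $n-k$ and $k$ uniformly at random, and let $W:=U\cup J$. Let $Q$ be the joint law of $U$, $J$, and the history when $b=\one_W$. Let $P$ be their joint law when $b=\E[\one_W\mid U]$, which equals $1$ on $U$ and $k/(d-|U|)$ elsewhere. In each case the history depends on $(U,J)$ only through $b$. Consequently:
\begin{itemize}
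\item under $P$, given $U$ and the history, $J$ is a uniform $k$-subset of $[d]\setminus U$;
\item under $Q$, given $W$ and the history, $J$ is a uniform $k$-subset of $W$.
\end{itemize}
Let $I_t:=\{i\notin U:a_{t,i}X_{t,i}=1\}$. At round $t$, the two values of $u$ differ by
\[
\frac\varepsilon m\Bigl(|J\cap I_t|-\frac{k|I_t|}{d-|U|}\Bigr).
\]
Under $P$, given $U$ and the history, $|J\cap I_t|$ is hypergeometric. Its variance is at most its mean $k|I_t|/(d-|U|)\le2m^2/d$. The chain rule and \eqref{eq:kl} give
\begin{equation}\label{eq:close}
\KL(P\|Q)\le\frac{432\,\varepsilon^2T}d<\frac L{370B^2}.
\end{equation}

\medskip\noindent\textbf{An event that separates them.}
Let $E:=\{|U\cap S|<5k,\ |J\cap S|\ge k/8\}$.

Under $P$, \eqref{eq:few} with $F=U$ shows that $|U\cap S|<5k$ with probability at least $1-2\delta$. In that case $|S\setminus U|\ge d/4$, because $U=\varnothing$ if $d<d_0$, and $5k\le d/12$ otherwise. Given $U$ and the history, the variable $|J\cap S|/k\in[0,1]$ then has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/7$. Hence $P(E)\ge(1-2\delta)/7\ge1/8$.

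Under $Q$, the event $E$ requires $k/8\le|W\cap S|\le6k$, which has probability at most $2\delta$ by \eqref{eq:few} with $F=W$. Condition on such a $W$ and history. A union bound over the subsets of $W\cap S$ of size $\lceil k/8\rceil$ shows that the conditional probability of $E$ is at most
\[
\beta:=\min\bigl\{1,\,2^{6k}(k/n)^{k/8}\bigr\}.
\]
We check that $\beta\le2K^{-1/d_0}$. If $d<d_0$, this follows from $K\le2^{d_0}$. If $d\ge d_0$, then $k/n\le64r$. Also $k/n\le2/B$: use $n\ge m$ when $m\ge B$, and $64r\le64B/d_0$ when $m<B$. So $k/n\le\sqrt{128r/B}\le2^{-48}\sqrt{r/e}$. Since $K\le(e/r)^m$, we get $\beta\le(r/e)^{k/16}\le K^{-1/(16B)}\le K^{-1/d_0}$.

Thus $Q(E)\le4\delta K^{-1/d_0}$. Using $\delta\le2^{-20}$, we obtain
\[
\KL(P\|Q)\ge\frac18\log\frac{K^{1/d_0}}{4\delta}-\log2=\frac18\log\frac{K^{1/d_0}}{2^{10}\delta}\ge\frac L{8d_0}=\frac L{256B^2},
\]
which contradicts \eqref{eq:close}.
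\end{proof}

\begin{thebibliography}{99}

\bibitem{AR} J.~Abernethy and A.~Rakhlin. Beating the adaptive bandit with high probability. \emph{COLT}, 2009.

\bibitem{AHM} N.~Anari, A.~Haqi, and E.~Ma. On rounding on the hypersimplex. arXiv:2606.00996, 2026.

\bibitem{Auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32:48--77, 2002.

\bibitem{BCC} F.~Bacchiocchi, T.~Cesari, and R.~Colomboni. An efficient minimax-optimal algorithm for adversarial $m$-set bandits. arXiv:2608.12231, 2026.

\bibitem{Bartlett} P.~L. Bartlett, V.~Dani, T.~P. Hayes, S.~M. Kakade, A.~Rakhlin, and A.~Tewari. High-probability regret bounds for bandit online linear optimization. \emph{COLT}, 2008.

\bibitem{BH} P.~Br\"and\'en and J.~Huh. Lorentzian polynomials. \emph{Annals of Mathematics}, 192:821--891, 2020.

\bibitem{CC} T.~Cesari and R.~Colomboni. Sharp normalized covariance bounds and constant-stretch correlated sampling on the hypersimplex. arXiv:2607.13990, 2026.

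\bibitem{CL} S.~X. Chen and J.~S. Liu. Statistical applications of the Poisson-binomial and conditional Bernoulli distributions. \emph{Statistica Sinica}, 7:875--892, 1997.

\bibitem{Combes} R.~Combes, M.~S. Talebi, A.~Prouti\`ere, and M.~Lelarge. Combinatorial bandits revisited. \emph{NeurIPS}, 2015.

\bibitem{Correa} J.~Correa, P.~G\"olz, U.~Schmidt-Kraepelin, J.~Tucker-Foltz, and V.~Verdugo. Monotone randomized apportionment. arXiv:2405.03687, 2024.

\bibitem{Garding} L.~G{\aa}rding. An inequality for hyperbolic polynomials. \emph{Journal of Mathematics and Mechanics}, 8:957--965, 1959.

\bibitem{Maiti} A.~Maiti, Z.~Fan, K.~Jamieson, L.~J. Ratliff, and G.~Farina. Efficient near-optimal algorithm for online shortest paths in directed acyclic graphs with bandit feedback against adaptive adversaries. \emph{COLT}, 2025.

\bibitem{Sampford} M.~R. Sampford. On sampling without replacement with unequal probabilities of selection. \emph{Biometrika}, 54:499--513, 1967.

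\bibitem{ZL} J.~Zimmert and T.~Lattimore. Return of the bias: Almost minimax optimal high probability bounds for adversarial linear bandits. \emph{COLT}, 2022.

\end{thebibliography}
\end{document}
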